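# ORDER THE RESETS, RECOVER THE LAW: AN ITERATED LOGARITHM IN POLYNOMIAL IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many reset tools are needed to identify every polynomial law of degree $d$ on $m$ records that otherwise move in lockstep? The known sufficient condition asks for a cover-free family, which takes $\Omega(d^2\log m/\log d)$ resets. We show that $O(d\log m/\log^* d)$ random resets suffice, whatever constants they write. When each reset writes a single constant and $d$ is large, this is too few to vary every $d$ records independently. An iterated logarithm is also necessary. For large $m$, every design needs $\Omega(d\log m/2^{\log^* d})$ resets, even with freely chosen constants, and for Bernoulli random designs the order $d\log m/\log^* d$ is exact. The starting point is a criterion for blindness: a translation-invariant form whose monomials are all touched by the same resets.

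## 1 INTRODUCTION

Anonymous (2026) studies tool systems in which all one-dimensional records follow the same projective motion. Only resets, which overwrite subsets of the records, can pull them apart. That paper identifies laws of degree $d$ under a cover-free condition on the resets. It also shows that grouping the resets into one block can hide cubic laws, so their order matters. We ask how small the reset alphabet can be when every order is available.

Let $k(m,d)$ be the least number of resets that identifies all laws of degree at most $d$. Our main finding is that, for $d\ge128$ and $m$ large in terms of $d$,

$$c\,\frac{d\log m}{2^{\log^* d}}\;\le\;k(m,d)\;\le\;C\,\frac{d\log m}{\log^* d}, \tag{1}$$

with absolute constants $c,C>0$. The upper bound holds for the least favourable reset constants and the lower bound for the most favourable. For Bernoulli designs the upper bound is tight. For arbitrary designs we do not close the gap between $\log^* d$ and $2^{\log^* d}$.

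The upper bound cannot come from varying each monomial's variables independently, since that needs $\Omega(d\log m)$ single-constant resets. It comes from exchanging variables between the monomials of a supposedly invisible law. Each round of exchanges shows that nearly every relevant reset writes one more factor of each monomial, and each round uses up a bounded number of logarithms of $d$.

The lower bound runs a similar recursion in the other direction. It builds a large family of monomials in which no single factor has much effect on the set of touching resets. Each doubling of the degree shrinks that effect exponentially. After $\log^* d$ doublings, a dimension count gives an invisible law.

## 2 Related Work

**Identifying laws from resets.** The model, the cover-free condition and the description of a query language by its polynomial kernel come from Anonymous (2026, Theorems 5.1 and B.4). That work already separates identification from joint control of all records, but it varies every $d$ records independently. We know of no earlier bounds on $k(m,d)$ beyond the one its condition supplies.

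**Superimposed codes.** For large $m$, a $d$-cover-free family needs $\Omega(d^2\log m/\log d)$ points, and $O(d^2\log m)$ suffice (D'yachkov & Rykov, 1982; Füredi, 1996). Tracing a single member of a union costs $\Theta(d\log m)$ (Alon & Asodi, 2006). Zhang (2026) proves that merely forbidding two disjoint groups of at most $d$ sets with equal unions costs the same order. Law identification lies strictly below all of these.

**Null designs and diagonal ideals.** Multilinear translation-invariant forms are null designs, and it is classical that one of degree $j$ involves at least $2j$ variables (Graver & Jurkat, 1973; Frankl & Pach, 1983). Our exchange lemma reduces general exponents to this fact. Ideals of symmetric diagonal arrangements were studied by Li & Li (1981) and Watanabe & Yanagawa (2019).

**Borrowed techniques.** We use unique-neighbour expansion as in Sipser & Spielman (1996), conditionally independent copies as in Zhang & Yeung (1998), and the guessing probability of Dodis et al. (2008). Our thick families are the list pseudo-cubes of Charikar & Pabbaraju (2023). A recursion that pays a constant factor to gain one logarithm also occurs in private threshold learning (Bun et al., 2015).

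## 3 Access and Identification Objective

There are $m$ records $x_i\in(0,1)$, all starting at $1/2$. A raw call applies to every record the same positive-time flow of one of the fields

$$x(1-x)\partial_x,\qquad -x^2\partial_x,\qquad (1-x)^2\partial_x. \tag{2}$$

Rates are absorbed into durations. These flows are Möbius maps.

A *design* is a list $A_1,\dots,A_k\subseteq[m]$. Reset $r$ overwrites $x_i$ by a constant $a_{r,i}\in(0,1)$ for each $i\in A_r$. It is *single-constant* if $a_{r,i}$ does not depend on $i$. In a *Bernoulli$(\rho)$ design*, the events $i\in A_r$ are independent with probability $\rho$.

A *preparation* is the final state of a legal word of raw calls and resets. Our only legality assumption is that a word using each reset at most once is legal when its durations are small enough.

**The objective.** A design with given constants *identifies degree $d$* if no nonzero real polynomial of degree at most $d$ vanishes on all preparations. By linear algebra, this holds exactly when some $\binom{m+d}{d}$ preparations determine every such polynomial from its values.

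**Notation.** Let $N(S)$ be the set of resets that write some record of $S$. For a monomial $x^\alpha$, put

$$N(\alpha)=N(\operatorname{supp}\alpha),\qquad c_r(\alpha)=\sum_{i\in A_r}\alpha_i .$$

The logarithm $\log$ is binary. Put $b_0=1$ and $b_{j+1}=2^{b_j}$, and let $\log^* d$ be the least $j$ with $b_j\ge d$.

## 4 From Reset Words to Obstructions

An *obstruction* is a nonconstant homogeneous polynomial $g$ with two properties:

1. $g(x+t\mathbf 1)=g(x)$ for all $t$.
2. All monomials $x^\alpha$ of $g$ have the same set $N(\alpha)=U$.

For example, $(x_1-x_2)(x_2-x_3)(x_3-x_1)$ is an obstruction exactly when no reset writes just one of its three records.

**Theorem 4.1 (Criterion for blindness).** *Let $d\ge1$. A design with no obstruction of degree at most $d$ identifies degree $d$ for every choice of constants. If all resets are single-constant, the converse holds.*

**Why obstructions are invisible.** Consider the last reset from $U$ in a word. The variables of $g$ that it writes finish at a common value $t$, and every monomial contains one of them. Hence $g(x)=g(x-t\mathbf 1)=0$. If the word contains no reset from $U$, all variables of $g$ finish equal, with the same result. This proves the converse. Appendix A proves the first statement by building a word backwards from its last reset.

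## 5 Laws from Few Resets

### 5.1 How few resets suffice?

Define

$$\lambda=\max\Big\{\tfrac1{50},\Big\lfloor\tfrac{\log^* d-1}{200}\Big\rfloor\Big\}=\Theta(\log^* d). \tag{3}$$

**Theorem 5.1 (Identification below $d\log m$).** *There is an absolute constant $C$ with the following property. If $m\ge d\ge2$ and $k\ge Cd\log m/\lambda$, then with probability at least $1-1/m$ a Bernoulli$(\lambda/d)$ design has no obstruction of degree at most $d$. It then identifies degree $d$ for every choice of constants.*

**Why an iterated logarithm appears.** Given an obstruction, let $q_t$ be the largest fraction of all resets that write between $1$ and $t$ factors of one of its monomials. Translation invariance lets us exchange about $d/B$ factors at a time. A reset that writes a removed factor must either write a replacement or see its count fall. Few random resets write both, which gives

$$q_{t+1}\le 6Bq_t+\frac{7\lambda}{\ln B}\qquad(\lambda\ge1,\ 9\lambda^4\le B\le d). \tag{4}$$

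Starting from $q_0=0$, this keeps $q_t$ small for $75\lambda$ steps. Yet an average reset writes at most $1.5\lambda$ factors. Appendix B derives the contradiction.

### 5.2 Identification without local control

**Corollary 5.2.** *For $m$ large in terms of $d$, some single-constant design identifies degree $d$ although a fixed set of $O(d/\log^* d)$ records contains two equal values in every preparation.*

*Proof.* Suppose $\binom mt>2^k$. Then two distinct $t$-sets have the same intersection parity with every $A_r$. Each reset writes an even number of records in their symmetric difference $S$, where $2\le|S|\le2t$. The last reset touching $S$ leaves two of its records equal. If there is no such reset, all of them are equal. Apply this to Theorem 5.1 with the least permitted $k$ and $t=\lfloor2k/\log m\rfloor+1$, using $\binom mt\ge m^{t/2}$ for $t\le\sqrt m$. ∎

The same argument shows that varying every $d$ records independently with single-constant resets requires $2^k\ge\binom m{\lfloor d/2\rfloor}$.

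## 6 Limits on the Saving

**Theorem 6.1 (Every design).** *Let $d\ge128$ and $m\ge m_0(d)$. If $k\le d\log m/2^{\log^* d+9}$, then no design identifies degree $d$, for any choice of constants.*

**Why doubling helps.** Take a random tuple of records and reveal a slightly enlarged version of the set of resets touching it. Then append a second tuple, drawn independently given what was revealed. The two tuples are touched by almost the same resets, so few resets touch only one entry. This makes a far more accurate revelation affordable in the next round. Appendix C turns this average improvement into a bound for every entry.

**Theorem 6.2 (Random designs).** *There are absolute constants $c,d_0>0$ with the following property. Fix $d\ge d_0$, let $\rho=\rho(m)$ be arbitrary, and let $k\le cd\log m/\log^* d$. With probability tending to one as $m\to\infty$, a Bernoulli$(\rho)$ design fails to identify degree $d$ for every choice of constants.*

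Theorems 5.1 and 6.1 give (1). Theorems 5.1 and 6.2 show that Bernoulli designs at their best density need $\Theta(d\log m/\log^* d)$ resets.

## 7 Discussion and Limitations

Cover-freeness overshoots the number of resets needed for identification by a factor of order at least $d\log^* d/\log d$. The exact order of $k(m,d)$ within (1) remains open. Any improvement of the upper bound must use designs that are not Bernoulli.

The iterated logarithm is an asymptotic effect. At practical degrees, Theorem 5.1 gives $O(d\log m)$ resets. Our threshold $m_0(d)$ in Theorem 6.1 is doubly exponential in $d$.

The results concern the information contained in exact evaluations. We do not claim the blind discovery of coordinates or the finite-noise guarantees that Anonymous (2026) obtains under its stronger assumptions. Explicit, well-conditioned designs of this size remain to be found.

## AI USE STATEMENT

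This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

## PROOF GUIDE

Appendix A completes Theorem 4.1. Appendix B proves Theorem 5.1 from an exchange lemma and three properties of random designs. Appendix C proves Theorem 6.1. Appendix D proves Theorem 6.2 and uses only Lemma C.1 from Appendix C.

## A THE OBSTRUCTION CRITERION

Suppose that the design has no obstruction of degree at most $d$, and that a polynomial $p\ne0$ of degree at most $d$ vanishes on all preparations.

**Removing the constants.** Fix distinct resets $r_1,\dots,r_s$ and reals $t_1,\dots,t_{s+1}$. Define a *last-writer point* by setting $x_i=t_j$ for the least $j$ with $i\in A_{r_j}$, and $x_i=t_{s+1}$ if there is no such $j$. We claim that $p$ vanishes there.

The fields (2) form a basis of $\mathfrak{sl}_2$. Products of their three flows with small positive durations therefore fill a nonempty open set of Möbius maps. Execute

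$$g_{s+1},\ r_s,\ g_s,\ \dots,\ r_1,\ g_1$$

in this time order, with each $g_j$ in that set. Put $h_j=g_1\circ\dots\circ g_j$. A record last written by $r_j$ ends at $h_j(a_{r_j,i})$, and an unwritten record ends at $h_{s+1}(1/2)$.

The tuples $(h_1,\dots,h_{s+1})$ fill an open set. The value of $p$ at the final state is a rational function of their matrix entries, so it vanishes identically. Taking $h_j(z)=\varepsilon z+t_j$ and letting $\varepsilon\to0$ proves the claim.

**Choosing the order.** We build a last-writer point at which $p\neq0$. Suppose that substituting $t_1,\dots,t_s$ along $r_1,\dots,r_s$ has left a nonzero polynomial $f$. Initially $s=0$ and $f=p$. Let $V$ be the set of variables of $f$, and put $U=N(V)$. No reset already chosen lies in $U$.

If $U=\varnothing$, the records of $V$ are never written. Two such records would give the obstruction $x_i-x_j$, so $|V|\le1$. Some value $t_{s+1}$ then makes $f$ nonzero, contradicting the claim.

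If $U\ne\varnothing$, some $r\in U$ and real $t$ keep $f$ nonzero after setting $x_i=t$ on $A_r$. Otherwise $f$ vanishes on the subspace $\{x\text{ constant on }A_r\}$ for every $r\in U$. These subspaces are linear and contain $\mathbf 1$. Vanishing on them is therefore preserved by taking homogeneous components and by applying $\partial=\sum_i\partial_i$.

Apply $\partial$ repeatedly to a nonzero component of $f$, and let $g$ be the last nonzero result. Then $g$ is translation-invariant and uses only variables in $V$. For each $r\in U$, it vanishes when $x$ is zero on $A_r$, so every monomial meets $A_r$. Thus $g$ is an obstruction, which is excluded.

Hence the construction continues while $U\ne\varnothing$. Each step removes a variable, so it reaches the first case and a contradiction. ∎

## B RANDOM DESIGNS HAVE NO OBSTRUCTION

### B.1 Exchanging variables

**Lemma B.1.** *Let $g$ be homogeneous and translation-invariant, let $x^\alpha$ occur in $g$, and let $S\subseteq\operatorname{supp}\alpha$ have size $s$. Then $g$ contains a monomial with exponent $\alpha-\mathbf 1_S+\gamma$, where $\gamma\ge0$, $|\gamma|=s$, and $\gamma$ vanishes on at least $s/3$ elements of $S$.*

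*Proof.* The mixed partial derivative $h=\partial^{\alpha-\mathbf 1_S}g$ is a nonzero translation-invariant form of degree $s$. It contains $x^\gamma$ exactly when $g$ contains $x^{\alpha-\mathbf 1_S+\gamma}$.

Choose such a $\gamma$ with the most zeros on $S$. Split $S=H\cup E\cup M$ according to whether $\gamma_i$ is $0$, $1$ or at least $2$. Since $|H|+|E|+|M|=|\gamma|\ge|E|+2|M|$, we have $|M|\le|H|$. It remains to show $|E|\le|H|$.

The form $f=\partial^{\gamma-\mathbf 1_E}h$ is translation-invariant, has degree $|E|$, and contains $x^{\mathbf 1_E}$. If it contains $x^\eta$, then $h$ contains the exponent $\gamma-\mathbf 1_E+\eta$, which equals $\eta$ on $E\cup H$. By the choice of $\gamma$, the vector $\eta$ has at least $|E|$ nonzero entries in $E\cup H$. It is therefore the indicator of an $|E|$-subset of $E\cup H$.

Consequently $f(\mathbf 1_E)$ is the nonzero coefficient of $x^{\mathbf 1_E}$. Translation invariance gives $f(\mathbf 1_E-\mathbf 1)\ne0$. Some monomial of $f$ therefore avoids $E$, and its $|E|$ variables lie in $H$. ∎

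### B.2 Three properties of the design

Put $\rho=\lambda/d\le1/10$, $w=\rho k\ge C\log m$ and $n_0=\lfloor1/(10\rho)\rfloor\ge1/(20\rho)$. For large $C$, the following hold with probability at least $1-1/m$.

- **(P1)** Every record is written by at most $1.5w$ resets.
- **(P2)** $|N(S)|\ge0.8w|S|$ whenever $|S|\le n_0$.
- **(P3)** Suppose $\lambda\ge1$, and let $s\ge1$ be an integer with $d/s\ge9\lambda^4$. Every list of at most $3d/s$ pairs $(H_j,T_j)$, with $H_j\cap T_j=\varnothing$ and $|H_j|,|T_j|\le s$, satisfies
$$\Big|\bigcup_j\big(N(H_j)\cap N(T_j)\big)\Big|\le\frac{6\lambda k}{\ln(d/s)}.$$

For $|S|=j\le n_0$, the size $|N(S)|$ is binomial with mean between $0.95wj$ and $wj$. Chernoff bounds give total failure probability at most $me^{-w/12}+\sum_{j\ge1}m^je^{-wj/100}\le1/(2m)$ for (P1) and (P2).

For (P3), fix $s$ and pad each list with empty sets to a common length. There are at most $(m+1)^{6d}\le e^{\lambda k}$ lists. For a fixed list, resets enter the union independently. Since $H_j$ and $T_j$ are disjoint, each reset enters with probability at most

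$$(3d/s)(\rho s)^2=3\lambda^2s/d\le(d/s)^{-1/2}.$$

A union bound over sets of resets shows that the list fails with probability at most $2^ke^{-3\lambda k}$. Summing over lists and over $s$ gives at most $de^{-k}\le1/(2m)$.

### B.3 Proof of Theorem 5.1

Assume (P1)–(P3). Let $g$ be an obstruction of degree at most $d$, with variable set $V$ and reset set $U=N(V)$.

**Many resets are involved.** If $|V|\le n_0$, then (P1) and (P2) give $\sum_{i\in V}|N(\{i\})|<2|U|$. Some reset in $U$ then writes exactly one variable $x_i$ of $g$. Every monomial contains $x_i$, so $g(x)=g(x-x_i\mathbf 1)=0$, which is impossible. Hence $|V|>n_0$, and every monomial $x^\alpha$ of $g$ satisfies

$$|U|\ge0.8wn_0\ge\frac k{25},\qquad \sum_{r\in U}c_r(\alpha)\le1.5wd=1.5\lambda k. \tag{5}$$

Each summand is at least one, so (5) is contradictory when $\lambda=1/50$. Assume from now on that $\lambda\ge1$.

**Few resets have small counts.** Define

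$$q_t=\max_\alpha\frac{|\{r\in U:c_r(\alpha)\le t\}|}{k},$$

with the maximum over monomials of $g$. Then $q_0=0$. To prove (4), fix $\alpha$ and put $s=\lfloor d/B\rfloor$, so that $B\le d/s\le2B$.

Start with all of $\operatorname{supp}\alpha$ unmarked. While at least $s$ variables are unmarked, choose a set $S_j$ of $s$ of them and apply Lemma B.1 to the original $\alpha$. This gives an exponent $\beta_j=\alpha-\mathbf 1_{S_j}+\gamma_j$. Put $T_j=\operatorname{supp}\gamma_j$ and mark $H_j=S_j\setminus T_j$. Each round marks at least $s/3$ variables, so there are at most $3d/s$ rounds.

A reset $r\in U$ with $c_r(\alpha)\le t+1$ writes some variable of $x^\alpha$. At least one of three cases applies.

1. It writes a variable left unmarked. By (P1), at most $1.5ws\le1.5\lambda k/B$ resets do so.
2. It lies in $N(H_j)\cap N(T_j)$ for some $j$. By (P3), at most $6\lambda k/\ln B$ resets do so.
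3. It lies in $N(H_j)\setminus N(T_j)$ for some $j$. Then $c_r(\beta_j)\le t$, so at most $(3d/s)q_tk\le6Bq_tk$ resets do so.

Adding these bounds and using $1.5/B\le1/\ln B$ proves (4).

**Iteration.** Put $L=75\lambda$, $y_0=50\lambda$ and $y_{j+1}=\exp(y_j^2)$. Since $y_0\le b_{50\lambda}$ and $y_{j+1}\le2^{2^{y_j}}$, definition (3) gives $y_L\le b_{200\lambda}<d$.

Suppose $q_t\le1/y_{j+1}$ with $j<L$. Take $B=\exp(14\lambda y_j)$, which satisfies $9\lambda^4\le B\le\exp(0.28y_j^2)\le d$. Then (4) gives

$$q_{t+1}\le6\exp(-0.72y_j^2)+\frac1{2y_j}\le\frac1{y_j}.$$

Starting from $q_0\le1/y_L$, we reach $q_L\le1/y_0\le1/50$. For any monomial, at least $k/25-k/50=k/50$ resets therefore have count greater than $75\lambda$. This contradicts (5), and Theorem 4.1 completes the proof. ∎

## C INVISIBLE LAWS IN EVERY SMALL DESIGN

For $v\in[m]^n$, let $N(v)$ be the set of resets writing an entry of $v$, and let $v_{-i}$ omit slot $i$. A *line in direction $i$* consists of all tuples with a given $v_{-i}$. A family $F\subseteq[m]^n$ is:

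- *$K$-thick* if it is nonempty and every line meeting it contains at least $K$ of its members;
- *$\theta$-shallow* if $|N(v)\setminus N(v_{-i})|\le\theta$ for all $v\in F$ and all $i$.

### C.1 From thick families to laws

**Lemma C.1.** *Suppose $F\subseteq[m]^n$ is $K$-thick, $N(v)=U$ for all $v\in F$, and $K>(k+1)(2n+1)^4$. For every choice of constants, some nonzero form of degree $2n$ vanishes on all preparations.*

*Proof.* Let $\mathcal M$ be the set of monomials $\prod_ix_{v_i}x_{v'_i}$ with $v,v'\in F$. Let $\mathcal M'$ be the set obtained by deleting one factor. Each member of $\mathcal M'$ divides at least $K$ members of $\mathcal M$, so $|\mathcal M'|\le2n|\mathcal M|/K$.

Treat initialization as a reset $0$ that writes $1/2$ everywhere. For $r\in U\cup\{0\}$ and new indeterminates $\xi,\eta,\zeta$, substitute

$$x_i=\xi+\eta z_i,\qquad z_i=(a_{r,i}-\zeta)^{-1}\qquad(i\in A_r). \tag{6}$$

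A monomial of $\mathcal M$ has $c\ge2$ factors in $A_r$ and a remaining part $x^\beta$, with $c=2n-|\beta|$. By partial fractions in $\zeta$, its image is a linear combination of the functions

$$x^\beta\xi^{c-j}\eta^jz_i^l\qquad(0\le j,l\le c),$$

where $x_i$ is one of those $c$ factors. Deleting another of these factors shows that $(\beta,i)$ is determined by a member of $\mathcal M'$ and one of its variables. Substitution (6) thus has rank at most $2n(2n+1)^2|\mathcal M'|$ on the span of $\mathcal M$.

The ranks of the at most $k+1$ substitutions sum to less than $|\mathcal M|$. Some $p\ne0$ in that span is therefore annihilated by all of them.

In any word, take the last reset $r\in U\cup\{0\}$. No later reset writes a variable of $p$. Its variables in $A_r$ finish at $h(a_{r,i})$ for a single Möbius map $h$. Every nonaffine $h$ has the form (6), and affine maps are limits of these. Hence $p$ vanishes at the final state. ∎

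### C.2 Controlling every slot

For a probability law $P$ on $[m]^n$, let $G_i(P)$ be the sum, over lines in direction $i$, of the largest atom on the line. This is the best probability of guessing slot $i$ from the others. Call $P$ *$K$-diffuse* if $G_i(P)\le1/K$ for every $i$.

The uniform law on a $K$-thick family is $K$-diffuse. So are products and one-slot marginals of $K$-diffuse laws.

**Lemma C.2.** *If $P$ is $K$-diffuse on $[m]^n$ and $P(E)\ge\varepsilon>0$, then $E$ contains an $(\varepsilon K/n)$-thick family.*

*Proof.* While some line contains a positive number of remaining tuples that is smaller than $\varepsilon K/n$, delete them. No line is used twice. The deleted probability is less than $(\varepsilon K/n)\sum_iG_i(P)\le\varepsilon$, so some tuples remain. ∎

**Lemma C.3.** *Let $V$ have a $K$-diffuse law on $[m]^n$, and let $Z\subseteq[k]$ and $y>0$. Suppose that $N(V)\subseteq Z$ almost surely, and that $|Z\setminus N(V)|\le y$ with probability at least $1/2$. For every integer $D\ge1$, there is a $cK$-thick, $(2y/D)$-shallow family of tuples of length at most $2n+D$, where $c=c(n,D)>0$.*

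*Proof.* Put $\theta=2y/D$, and let $\nu_1,\dots,\nu_n$ be the one-slot marginals. For $\sigma\in[n]^t$, draw independent *blocks* $V,V',W_1,\dots,W_t$. Here $V'$ is a copy of $V$, and $W_j$ is one record with law $\nu_{\sigma_j}$. Their concatenation has a $K$-diffuse law, and all resets touching it lie in $Z$.

Append the $W_j$ in order. Call $W_j$ *useful* if it is written by more than $\theta$ resets that each touch at most one earlier block. Let $E_\sigma$ be the event that $|Z\setminus N(V)|+|Z\setminus N(V')|\le2y$ and every $W_j$ is useful. Put

$$p_t=\max_{\sigma\in[n]^t}\Pr(E_\sigma).$$

Then $p_0\ge1/4$. On $E_\sigma$, the potential

$$\sum_{r\in Z}\big(2-\text{number of blocks touched by }r\big)_+$$

starts at no more than $2y$ and falls by more than $\theta$ with each $W_j$. Hence $p_D=0$.

Put $M=4(2n+D)$, and take the least $t$ with $p_{t+1}\le(p_t/M)^2$. Then $t<D$. By minimality, $p_t$ has a positive lower bound depending only on $n$ and $D$. Fix $\sigma$ attaining $p_t$.

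Consider one slot of the concatenation. Its record $X$ has law $\nu_i$ for some $i$. Let $Y$ be the set of resets in $Z$ that touch no block other than, possibly, the one containing this slot. The set $Y$ depends only on the other blocks, so it is independent of $X$. Call the slot *bad* if $|N(X)\cap Y|>\theta$, and let $f=\Pr(\text{bad}\mid Y)$.

Every reset in $Y$ touches at most one block. A further sample from $\nu_i$ is therefore useful with conditional probability at least $f$, which gives $\mathbb E[\mathbf 1_{E_\sigma}f]\le p_{t+1}$. For every $\varepsilon>0$,

$$\Pr(E_\sigma,\text{ bad})\le\Pr(E_\sigma,\ f>\varepsilon)+\Pr(\text{bad},\ f\le\varepsilon)\le\frac{p_{t+1}}\varepsilon+\varepsilon.$$

The infimum of the right side is $2\sqrt{p_{t+1}}\le2p_t/M$. With probability at least $p_t/2$, therefore, no slot is bad. The tuples of positive probability with no bad slot form a $\theta$-shallow family, and Lemma C.2 applies. ∎

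### C.3 One doubling

**Lemma C.4.** *Let $F\subseteq[m]^n$ be $K$-thick and $\theta$-shallow, let $0<\delta<1$, and let $k,D\ge1$. There is a $c\,\delta^\theta K$-thick, $(8\delta k/D)$-shallow family of tuples of length at most $2n+D$, where $c=c(n,D)>0$.*

*Proof.* Let $V$ be uniform on $F$. Obtain $Z$ from $N(V)$ by adding each other reset independently with probability $\delta$. The transition probabilities are

$$\varphi(z\mid X)=\mathbf 1[X\subseteq z]\,\delta^{|z\setminus X|}(1-\delta)^{k-|z|}.$$

For $v\in F$, shallowness gives $\varphi(z\mid N(v))\le\delta^{-\theta}\varphi(z\mid N(v_{-i}))$. The last factor is constant along a line in direction $i$ and sums to one over $z$. At most $|F|/K$ such lines meet $F$. Writing $P_z$ for the law of $V$ given $Z=z$, we obtain

$$\mathbb E\,G_i(P_Z)=\sum_z\sum_{\text{lines}}\max_{v\in\text{line}}\Pr(V=v,\,Z=z)\le\frac{\delta^{-\theta}}K.$$

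Also $\mathbb E|Z\setminus N(V)|\le\delta k$. Two applications of Markov's inequality, failing with probabilities at most $1/3$ and $1/2$, give a value $z$ with

$$\sum_iG_i(P_z)\le\frac{3n\delta^{-\theta}}K,\qquad \mathbb E_{P_z}|z\setminus N(V)|\le2\delta k.$$

Apply Lemma C.3 to $P_z$ with $y=4\delta k$. ∎

### C.4 Proof of Theorem 6.1

Adding an empty reset if necessary, assume $k\ge1$. Put

$$\ell=\log^* d,\qquad D=\lfloor d/2^{\ell+3}\rfloor\ge1,\qquad \theta_0=2k/D\le(\log m)/16.$$

Below, $c$ denotes positive constants depending only on $d$.

Apply Lemma C.3 to one uniform record, with $Z=[k]$ and $y=k$. It gives a $cm$-thick, $\theta_0$-shallow family of length at most $3D$.

Given a $(\theta_0/b_j^2)$-shallow family, apply Lemma C.4 with $\delta=2^{-2b_j-2}$. The new family is $(\theta_0/b_{j+1}^2)$-shallow, and thickness is multiplied by $c\,2^{-\theta_0(2b_j+2)/b_j^2}$. We have $\sum_j(2b_j+2)/b_j^2<7$. After $\ell$ steps we therefore have a $K$-thick, $\theta$-shallow family $F\subseteq[m]^n$ with

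$$n\le2^{\ell+2}D\le d/2,\qquad K\ge cm2^{-7\theta_0},\qquad \theta=\theta_0/d^2.$$

On the members of $F$ in one line, $N(v)$ takes at most

$$\sum_{j\le\theta}\binom kj\le(ek/\theta)^\theta=(eDd^2/2)^{\theta_0/d^2}\le2^{\theta_0}$$

values. Let $V$ be uniform on $F$, and let $P_U$ be its law given $N(V)=U$. The average of $\sum_iG_i(P_U)$ over $U=N(V)$ is then at most $n2^{\theta_0}/K$.

Choose $U$ attaining at most this average, and apply Lemma C.2 to the support of $P_U$. The resulting family has constant reset set and thickness at least $cm2^{-8\theta_0}\ge c\sqrt m$. Since $k\le d\log m$, Lemma C.1 applies for large $m$. ∎

## D THE MATCHING BOUND FOR RANDOM DESIGNS

Put $n=\lfloor d/2\rfloor$, $L=1+\log^* n$ and $\rho_0=2L/n$. Take $d_0$ large enough that $\rho_0\le1/2$. It suffices to treat $k\le n\ln m/(28L)$. By Lemma C.1, we need only find, with probability tending to one, a $\sqrt m$-thick family of length at most $n$ with constant reset set.

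**Sparse designs.** If $\rho\le\rho_0$, each record is independently left unwritten with probability at least $e^{-2\rho_0k}\ge m^{-1/7}$. The unwritten records form the required family of $1$-tuples.

**A pattern law for dense designs.** Suppose $\rho>\rho_0$. Define a rational exchangeable law $\pi$ on $\{0,1\}^n$ as follows. Choose $t\in\{1,\dots,L\}$ with probability $p_t$ proportional to $b_{L-t}^{-2}$, and then choose a uniform vector $\xi$ of weight $t$. The normalizing sum is at least one, so $p_t\le b_{L-t}^{-2}$.

Let $\mu$ be the Bernoulli$(\rho_0)$ law, and put

$$\kappa_j=\mathbb E_\pi\ln\frac{\pi(\xi_j\mid\xi_1,\dots,\xi_{j-1})}{\mu(\xi_j)}.$$

By exchangeability and the fact that conditioning reduces entropy, $\kappa_j\le\kappa_n$. We bound $\kappa_n$ in three parts.

- Outcomes with $\xi_n=0$ contribute at most $-\ln(1-\rho_0)\le4L/n$.
- The outcome of weight one with $\xi_n=1$ contributes at most $(p_1/n)\ln(1/\rho_0)\le1/n$, because $b_{L-1}\ge n$.
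- Outcomes of weight $t\ge2$ with $\xi_n=1$ have total probability $tp_t/n$. For them,
$$\pi(1\mid\xi_1,\dots,\xi_{n-1})\le\frac{p_t}{p_{t-1}}\cdot\frac t{n-t+1}\le\rho_0\,4^{b_{L-t}}.$$
Together they contribute at most $(2L/n)\sum_j1/b_j\le4L/n$.

Thus $\kappa_j\le9L/n$ for every $j$.

**Realizing the pattern.** Add random resets until $k$ is the largest multiple of a fixed common denominator of $\pi$ with $k\le n\ln m/(27L)$. Then delete incidences independently to lower the density to $\rho_0$. A tuple touched by every reset of this design is touched by every original reset.

Call a $j$-tuple of distinct records *typical* if its $k$ incidence vectors in $\{0,1\}^j$ have empirical law exactly equal to the $j$-coordinate marginal of $\pi$. The empty tuple is typical. We use the type bound

$$\Pr[\operatorname{Bin}(N,\rho_0)=qN]\ge(N+1)^{-1}e^{-N\,\mathrm{KL}(q\|\rho_0)}$$

for integral $qN$ (Cover & Thomas, 2006, Section 11.1).

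Condition on the incidences of a typical $(j-1)$-tuple, and apply this bound to each class of resets sharing an incidence vector. Every other record independently extends the tuple to a typical one with probability at least

$$(k+1)^{-2^n}e^{-k\kappa_j}\ge m^{-1/3-o(1)}.$$

A Chernoff bound and a union bound over at most $nm^n$ tuples show that, with probability tending to one, every typical tuple of length less than $n$ has at least $\sqrt m$ typical extensions.

Typicality is preserved by permuting or deleting slots, so the typical $n$-tuples form a $\sqrt m$-thick family. Since $\pi$ gives no mass to the zero vector, every member has $N(v)=[k]$. This proves Theorem 6.2. ∎
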